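\documentclass[12pt,draftcls,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,mathrsfs,cite}

\newcommand{\eq}{\triangleq}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\U}{\mathbb{U}}
\newcommand{\B}{\mathbb{B}}
\newcommand{\Prob}{\mathbf{Pr}}
\newcommand{\E}{\mathbf{E}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\spr}{\operatorname{sp}}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{assumption}{Assumption}

\title{Exact Worst-Case Stability Limits of Black-Box Event-triggered
Anytime Control over Erasure Channels}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A non-linear plant is controlled through an event-triggered sensor, an erasure
channel and a processor of random availability. The plant class is specified by
two numbers: the contraction of a Lyapunov function under a given control law,
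and its growth under zero input. Channel and processor are driven by a common
finite Markov chain. We present an anytime algorithm with a finite buffer which
continues one prediction across sampling periods, even when that prediction has
fallen behind the plant. A spectral radius test guarantees that the expected
Lyapunov function decays exponentially to a bounded level. Under global
Lipschitz conditions, the same test covers disturbances with a suitable bounded
moment. The test is exact in the worst case. If it fails, then any algorithm
which accesses the model and the control law only by evaluating them, within the
same processor budget, lacks this stability property for some plant in the
class, whatever the triggering rule. For i.i.d.\ resources the test is scalar.
It is implied by the condition of Quevedo, Gupta, Ma and Y\"uksel, and can be
considerably weaker.
\end{abstract}

\section{Introduction}
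A controller which shares its network and its processor with other tasks can
miss an update for two reasons: the measurement may be lost, or there may be no
time to process it. A designer needs to know how much open-loop instability can
be tolerated when both kinds of failure occur.

For lost measurements alone, critical loss probabilities of linear systems are
well understood; see, e.g., \cite{sinsch04,schsin07}. For non-linear plants,
losses are commonly bridged by buffering predicted inputs \cite{quenes12}, with
predictions kept consistent with the inputs that the plant actually receives
\cite{grupan09}.

For a shortage of processor time, Quevedo and Gupta \cite{quegup13} introduced
sequence-based anytime control, in which spare time is spent on future inputs.
Markovian processor availability, and disturbances under Lipschitz conditions,
were studied further in \cite{quema15}.

The two limitations were combined with event-triggered sensing by Quevedo,
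Gupta, Ma and Y\"uksel \cite{source}. Their Algorithm A$_1$ starts a new input
sequence whenever a measurement and processor time are available together. Their
main result, \cite[Thm.~3]{source}, gives a sufficient condition $\Omega<1$ for
stochastic stability, for i.i.d.\ resources and without disturbances. Dang, Ling
and Quevedo \cite{danlin19} recovered this condition by Markov jump system
methods and extended it to several control laws. Liu, Quevedo, Li and Vucetic
\cite{liuque20} treated time-triggered sensing with Markovian channels and
processor, disturbances, and a lossy actuation link. These works give sufficient
conditions for particular algorithms. They do not determine what the best
algorithm could achieve with the same resources.

This note settles that question, in the worst case, for the architecture and
plant class of \cite{source}. We propose an algorithm whose prediction may run
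ahead of the plant or lag behind it, and which may need a longer (but finite)
buffer than A$_1$. For Markov-modulated resources, we prove an exponential bound
which is valid at every time step and, under Lipschitz conditions, allows for
disturbances (Theorem~\ref{thm:stab}). Its hypothesis is equivalent to an
explicit spectral radius test (Theorem~\ref{thm:test}). In the setting of
\cite{source}, the test holds whenever $\Omega<1$ (Corollary~\ref{cor:iid}), and
examples show that it is strictly weaker. We then prove that neither the test
nor the limiting decay rate can be improved, over the whole plant class, by any
algorithm which uses the model and the control law as black boxes
(Theorem~\ref{thm:conv} and Corollary~\ref{cor:iff}). Throughout, there is one
control law and a reliable actuation link.

\paragraph*{Notation}
Let $\N\eq\{1,2,\dots\}$ and $\N_0\eq\N\cup\{0\}$. The Euclidean norm is
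$|\cdot|$, the spectral radius is $\spr(\cdot)$, and $\one$ is a column of ones.
Inequalities between matrices hold entrywise. Empty sums equal zero and empty
products equal one. The class $\mathscr{K}_\infty$ consists of the increasing
homeomorphisms of $[0,\infty)$. Probability and expectation are written $\Prob$
and $\E$. All maps are Borel measurable.

\section{Control with Erasures and a Shared Processor}
\label{sec:model}
The plant is
\begin{equation}\label{eq:plant}
x(k+1)=f(x(k),u(k),w(k)),\quad k\in\N_0,
\end{equation}
with state $x\in\R^n$, input $u\in\U\subseteq\R^p$, where $0\in\U$, and
disturbance $w$. We write $f(x,u)$ for the nominal model $f(x,u,0)$.

The sensor sends $x(k)$ if and only if $x(k)\notin\B_d\eq\{x\colon|x|<d\}$,
where $d\geq0$. Let $\gamma(k)=1$ if a packet sent at time $k$ would arrive, and
$\gamma(k)=0$ otherwise. The controller observes $\beta(k)$, which equals $2$ if
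the sensor is silent and $\gamma(k)$ if it transmits. There are no
acknowledgments. The plant class is that of
\cite[Assumptions 1 and 4]{source}.

\begin{assumption}[Plant]\label{ass:plant}
For given $\rho\in[0,1)$ and $\alpha>0$ with $\alpha\geq\rho$, there are a
function $V$, bounds $\varphi_1,\varphi_2\in\mathscr{K}_\infty$ and a control
law $\kappa\colon\R^n\to\U$ such that
\begin{equation*}
\begin{aligned}
\varphi_1(|x|)\leq V(x)&\leq\varphi_2(|x|),&&\forall x\in\R^n,\\
V(f(x,\kappa(x)))&\leq\rho V(x),&&\forall x\notin\B_d,\\
V(f(x,0))&\leq\alpha V(x),&&\forall x\in\R^n.
\end{aligned}
\end{equation*}
Moreover, $\E\{\varphi_2(|x(0)|)\}<\infty$.
\end{assumption}

Put $D\eq\varphi_2(d)$, and let $\bar\kappa$ equal $\kappa$ outside $\B_d$ and
zero inside. Then
\begin{equation}\label{eq:kbar}
V(f(x,\bar\kappa(x)))\leq\max\{\rho V(x),\alpha D\},\quad\forall x\in\R^n.
\end{equation}

Processor time is counted in \emph{iterations}. An iteration is a complete pass
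through the loop of Algorithm A$_1$: it pays for one evaluation of the control
law and one of the nominal model. A model step is charged a full iteration even
if the control law is not needed. During period $k$ the processor can complete
$N(k)\in\{0,\dots,\Lambda\}$ iterations, a number not known in advance. As in
\cite{source}, $u(k)$ is due early in period $k$, and we allow only the
\emph{first} iteration of that period to finish before this deadline. Operations
on buffers and counters are free.

\section{The Catch-up Algorithm}
\label{sec:alg}
Algorithm A$_1$ discards its stored inputs when it starts a new sequence, and it
discards a measurement which cannot be processed on arrival. The following
Algorithm A$_c$ keeps both.

Fix $H\in\N$ and divide time into \emph{frames} $\{jH,\dots,(j+1)H-1\}$,
$j\in\N_0$. The controller stores a predicted state $\chi$, the time $m$ to which
$\chi$ refers, and one buffer entry $b(i)$ for each instant $i$ of the current
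frame. The value $m=-\infty$ means that there is no prediction. Period $k$
proceeds as follows.

\begin{enumerate}
\item \emph{Reset.} If $k$ starts a frame or $\beta(k)=2$, set
$m\leftarrow-\infty$ and all buffer entries to zero.
\item \emph{Measurement.} If $\beta(k)=1$ and $m\leq k$, set
$\chi\leftarrow x(k)$ and $m\leftarrow k$.
\item \emph{Iterations.} While the processor is available and $m$ lies in the
current frame:
\begin{enumerate}
\item if $m>k$, or if $m=k$ and this is the first iteration of the period, set
$b(m)\leftarrow\bar\kappa(\chi)$;
\item in every case, set $\chi\leftarrow f(\chi,b(m))$ and then
$m\leftarrow m+1$.
\end{enumerate}
\end{enumerate}
At the deadline of period $k$, the actuator applies $u(k)=b(k)$. We call step $k$
\emph{planned} if, at that moment, $b(k)$ has been written in Step 3a since the
last reset. At all other steps, $u(k)=0$. The choice $H=\infty$, with a single
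frame and an unbounded buffer, will also be of interest.

For example, suppose that the state stays outside $\B_d$, that $H\geq3$, that only
the packet at time $0$ arrives, and that $(N(0),N(1),N(2))=(0,3,0)$. Algorithm
A$_1$ computes nothing. Algorithm A$_c$ spends two iterations of period $1$ on
catching up with the plant, and the third on planning $u(2)$. The frames serve to
limit the buffer size and the age of the measurements on which inputs are based.

\section{Stochastic Stability: Preliminaries}
\label{sec:prelim}
We use the following models for the resources and the disturbance.

\begin{assumption}[Channel and processor]\label{ass:res}
There is a mode process $\sigma(k)$ with finitely many values. Let $\F_k$ be
generated by $x(0)$, by $\sigma(0),\dots,\sigma(k)$, and by
$\gamma(t),N(t),w(t)$ for $t<k$. There are non-negative matrices $Q_j,S_j$, with
$\sum_j(Q_j+S_j)\one=\one$, such that
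\begin{equation*}
\begin{split}
\Prob\{\gamma(k)=0,\,N(k)=j,\,\sigma(k+1)=i\mid\F_k\}&=[Q_j]_{\sigma(k)i},\\
\Prob\{\gamma(k)=1,\,N(k)=j,\,\sigma(k+1)=i\mid\F_k\}&=[S_j]_{\sigma(k)i}.
\end{split}
\end{equation*}
\end{assumption}

We set $P_j\eq Q_j+S_j$ and $Q\eq\sum_jQ_j$. Matrices with index $j>\Lambda$ are
zero. The i.i.d.\ setting of \cite{source} has one mode, a success probability
$q$, and probabilities $p_j$ of $j$ iterations after a reception, so that
$S_j=qp_j$. It can be completed in two natural ways:
\begin{itemize}
\item \emph{Model I:} $Q_0=1-q$ and $Q_j=0$ for $j\geq1$. The processor cannot be
used after an erasure.
\item \emph{Model II:} $Q_j=(1-q)p_j$. The processor is available independently
of the channel.
\end{itemize}
Algorithm A$_1$ never computes after an erasure, so it behaves identically in the
two models.

\begin{assumption}[Disturbance]\label{ass:dist}
Either $w\equiv0$, in which case we put $s=L=1$ and $\bar w=0$, or there are
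$s>0$ and $L\geq1$ such that $\bar w\eq\sup_k\E\{|w(k)|^s\}<\infty$ and, for all
arguments,
\begin{equation*}
|f(x,u,w)-f(z,u)|\leq L(|x-z|+|w|),\qquad
|V(x)^{1/s}-V(z)^{1/s}|\leq L|x-z|.
\end{equation*}
\end{assumption}

Thus no regularity is required in the disturbance-free case, and $\kappa$ may be
discontinuous in both cases. Quadratic functions $V$ correspond to $s=2$.

The analysis rests on the \emph{lead} $m-k$ of the prediction, which can be
negative. For a starting time $t$, put $\ell(t)=-\infty$ and define, for
$k\geq t$,
\begin{equation}\label{eq:lead}
\ell^+(k)\eq\begin{cases}\max\{\ell(k),0\}&\text{if }\gamma(k)=1,\\
\ell(k)&\text{if }\gamma(k)=0,\end{cases}
\qquad\ell(k+1)\eq\ell^+(k)+N(k)-1.
\end{equation}
The \emph{gain} $g(k)$ equals $\rho$ if
\begin{equation}\label{eq:planned}
\ell^+(k)+\min\{N(k),1\}\geq1,
\end{equation}
and $\alpha$ otherwise. With the lead started at $t$, let
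\begin{equation*}
\Pi(t,k)\eq\prod_{i=t}^{k-1}g(i),\qquad
M_k\eq\max_i\E\{\Pi(0,k)\mid\sigma(0)=i\}.
\end{equation*}
These quantities do not involve the plant trajectory. Assumption~\ref{ass:res}
gives
\begin{equation}\label{eq:cond}
\E\{\Pi(t,k)\mid\F_t\}\leq M_{k-t}.
\end{equation}

\begin{lem}[Planned steps]\label{lem:plan}
Suppose that Algorithm A$_c$ is used.
\begin{itemize}
\item[(a)] Let $t\leq k$ lie in one frame, with $x(t),\dots,x(k)\notin\B_d$.
Suppose that $t$ starts the frame or that $x(t-1)\in\B_d$. Then step $k$ is
planned if and only if \eqref{eq:planned} holds for the lead started at $t$.
\item[(b)] If step $k$ is planned, then $u(k)=\bar\kappa(\hat x(k))$, where
$\hat x(t_0)=x(t_0)$ for some $t_0\leq k$ in the same frame, and
$\hat x(i+1)=f(\hat x(i),u(i))$ for $i\geq t_0$.
\end{itemize}
\end{lem}
\begin{IEEEproof}
(a) Let $T>k$ be the start of the next frame. By induction on $i=t,\dots,k$, we
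have $m=\min\{i+\ell(i),T\}$ just before Step 2 of period $i$. At the deadline of
period $k$, therefore, $m=\min\{k+\ell^+(k)+\min\{N(k),1\},T\}$. Step 2 never
moves $m$ beyond the current time. Hence $m\geq k+1$ at this deadline exactly
when an iteration with $m=k$ has already taken place, that is, when step $k$ is
planned.

(b) Let $t_0$ be the last time at which Step 2 loaded a measurement before $b(k)$
was written. No reset occurs between this event and the deadline of period $k$.
Between resets $m$ does not decrease, so $b(i)$ is not changed after the
iteration with $m=i$. Nor is it written after its own deadline. Hence the value
used in Step 3b is the applied input $u(i)$, for $t_0\leq i<k$.
\end{IEEEproof}

\begin{lem}[Growth rate]\label{lem:rate}
The limit $\eta_*\eq\lim_{k\to\infty}M_k^{1/k}$ exists, and $M_k\geq\eta_*^k$ for
all $k\in\N$. Moreover, $\eta_*<1$ if and only if $\sum_kM_k<\infty$.
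\end{lem}
\begin{IEEEproof}
The recursion \eqref{eq:lead} and the left side of \eqref{eq:planned} are
non-decreasing in the lead. Since $\rho\leq\alpha$, lowering the lead at some
time cannot decrease any later gain. Lowering it to $-\infty$ at time $t$ gives
$\Pi(0,t+k)\leq\Pi(0,t)\Pi(t,t+k)$, and \eqref{eq:cond} yields
$M_{t+k}\leq M_tM_k$. By Fekete's lemma, $M_k^{1/k}$ converges to its infimum.
All three claims follow.
\end{IEEEproof}

\section{Stability with the Catch-up Algorithm}
\label{sec:stab}
We first bound the closed loop in terms of $\eta_*$, and then show how to
evaluate this number.

\begin{thm}[Stability with Algorithm A$_c$]\label{thm:stab}
Suppose that Assumptions~\ref{ass:plant} to~\ref{ass:dist} hold and that
$\eta_*<\eta<1$. Choose $H\in\N$ with $2^sM_H\leq\eta^H$, which holds for all
large $H$. Then Algorithm A$_c$ gives, for all $k\in\N_0$,
\begin{equation}\label{eq:main}
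\E\{\varphi_1(|x(k)|)\}\leq\E\{V(x(k))\}
\leq C\eta^k\,\E\{V(x(0))\}+B\,(D+\bar w).
\end{equation}
Here $C\eq2^s\max_{0\leq i<H}M_i\eta^{-i}$, and $B<\infty$ depends only on
$C,H,\eta,\alpha,s$ and $L$. If $w\equiv0$ and $H=\infty$ is used instead, then
\begin{equation}\label{eq:ideal}
\E\{V(x(k))\}\leq M_k\,\E\{V(x(0))\}+D\Big(1+\alpha\sum_{j=0}^{k-1}M_j\Big).
\end{equation}
\end{thm}
\begin{IEEEproof}
Put $W\eq V^{1/s}$ and $a\eq\max\{1,\alpha\}^{1/s}$. Consider a frame which starts
at $t$, and let
\begin{equation*}
\omega\eq\sum_{i=t}^{t+H-1}|w(i)|,\qquad\xi\eq aD^{1/s}+2L^{H+1}\omega.
\end{equation*}

Let $k$ be a planned step of this frame, with $\hat x$ as in
Lemma~\ref{lem:plan}(b). In the Lipschitz case of Assumption~\ref{ass:dist},
\begin{equation*}
|x(i+1)-\hat x(i+1)|\leq L\big(|x(i)-\hat x(i)|+|w(i)|\big),\quad t_0\leq i\leq k.
\end{equation*}
Since $k+1-t_0\leq H$, we obtain $|W(x(i))-W(\hat x(i))|\leq L^{H+1}\omega$ for
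$i\in\{k,k+1\}$. If $w\equiv0$, this holds because $\hat x=x$. Applying
\eqref{eq:kbar} at $\hat x(k)$ now gives
\begin{equation}\label{eq:step1}
W(x(k+1))\leq\rho^{1/s}W(x(k))+\xi.
\end{equation}
At a step which is not planned, $u(k)=0$, and so
\begin{equation}\label{eq:step2}
W(x(k+1))\leq W(f(x(k),0))+L^2|w(k)|\leq\alpha^{1/s}W(x(k))+\xi.
\end{equation}

We claim that, on every sample path,
\begin{equation}\label{eq:path}
W(x(t+i))\leq\Pi(t,t+i)^{1/s}\,W(x(t))+(H+1)a^H\xi,\quad0\leq i\leq H.
\end{equation}
If none of $x(t),\dots,x(t+i-1)$ lies in $\B_d$, then by Lemma~\ref{lem:plan}(a)
the factors in \eqref{eq:step1} and \eqref{eq:step2} are the numbers
$g(k)^{1/s}\leq a$. Iterating gives \eqref{eq:path}. Otherwise, we iterate from a
visit to $\B_d$, at which $W\leq D^{1/s}\leq\xi$. This bounds $W(x(t+i))$ by the
last term of \eqref{eq:path} alone.

Next, raise \eqref{eq:path} to the power $s$, using
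$(y_1+\dots+y_r)^s\leq r^s(y_1^s+\dots+y_r^s)$ for non-negative terms. Since
$x(t)$ is $\F_t$-measurable, \eqref{eq:cond} yields
\begin{equation}\label{eq:frame}
\E\{V(x(t+i))\}\leq2^sM_i\,\E\{V(x(t))\}+c\,(D+\bar w),\quad0\leq i\leq H,
\end{equation}
where $c$ depends only on $H,\alpha,s$ and $L$. Taking $i=H$ and iterating over
frames gives
\begin{equation*}
\E\{V(x(jH))\}\leq\eta^{jH}\E\{V(x(0))\}+\frac{c\,(D+\bar w)}{1-\eta^H}.
\end{equation*}
A further use of \eqref{eq:frame}, with $i<H$, proves \eqref{eq:main} with
$B=c+cC/(1-\eta^H)$.

Finally, let $w\equiv0$ and $H=\infty$. Planned inputs outside $\B_d$ then equal
$\kappa$ of the true state. If $\B_d$ is not visited up to time $k$,
Lemma~\ref{lem:plan} gives $V(x(k))\leq\Pi(0,k)V(x(0))$. If $x(k)\in\B_d$, then
$V(x(k))\leq D$. If the last visit occurs at a time $t-1<k$, then
$V(x(t))\leq\alpha D$, and hence $V(x(k))\leq\alpha D\,\Pi(t,k)$. In all cases,
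\begin{equation*}
V(x(k))\leq\Pi(0,k)V(x(0))+D+\alpha D\sum_{t=1}^k\Pi(t,k),
\end{equation*}
and \eqref{eq:ideal} follows from \eqref{eq:cond}.
\end{IEEEproof}

The lead is unbounded in both directions, so $\eta_*$ is defined through an
infinite-state chain. Nevertheless, the condition $\eta_*<1$ reduces to
matrices whose size is the number of modes. Let $Z$ and $R$ be the minimal
non-negative solutions of
\begin{equation}\label{eq:ZR}
Z=\rho\sum_{j\geq0}P_jZ^j,\qquad R=\alpha\sum_{j\geq0}R^jQ_j,
\end{equation}
and put $Y\eq\sum_jP_jZ^j$. The matrix $Z$ describes periods in which the
prediction is ahead of the plant, and $R$ those in which it is behind. They are
weighted versions of the two basic matrices of Neuts' theory of queues
\cite{neuts81,neuts89}, from which we borrow the first-passage and last-exit
decompositions used below. Both are obtained by iterating \eqref{eq:ZR} from
zero.

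\begin{thm}[Stability test]\label{thm:test}
Suppose that Assumption~\ref{ass:res} holds, with $0\leq\rho<1$ and
$\alpha\geq\rho$. Then $Z$ exists. If $\alpha\spr(Q)<1$, then $R$ exists and
$\spr(R)<1$, so that we can define
\begin{equation}\label{eq:Theta}
\Theta\eq\alpha\sum_{i\geq0}R^iQ_{i+1}
+\alpha^2\sum_{i,j\geq0}R^iQ_{i+j+2}Z^jY
+\alpha(I-R)^{-1}\sum_{j\geq0}S_jZ^j.
\end{equation}
We have $\eta_*<1$ if and only if
\begin{equation}\label{eq:test}
\alpha\spr(Q)<1\quad\text{and}\quad\spr(\Theta)<1.
\end{equation}
\end{thm}
\begin{IEEEproof}
A \emph{path} consists of an initial lead and a finite, possibly empty, sequence
of values of $(\gamma,N)$. Its leads and gains are given by \eqref{eq:lead} and
\eqref{eq:planned}. A step with $N=j$ and gain $g$ has weight $gQ_j$ if it is an
erasure ($\gamma=0$), and $gS_j$ if it is a reception ($\gamma=1$). The weight of
a path is the ordered product of these matrices, and the weight of a set of paths
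is the sum over its members. Let $J_\ell$ be the weight of all paths from lead
$\ell$, multiplied by $\one$. The $i$th entry of $J_{-\infty}$ is
$\sum_k\E\{\Pi(0,k)\mid\sigma(0)=i\}$. By Lemma~\ref{lem:rate}, $\eta_*<1$ if and
only if $J_{-\infty}$ is finite.

Paths which contain only erasures give
$J_{-\infty}\geq\sum_k(\alpha Q)^k\one$. Hence $\alpha\spr(Q)<1$ is necessary,
and we assume it from Step 2 on.

\emph{Step 1: non-negative leads.} The lead falls by at most one per step. For
$\ell\geq1$, let $Z'$ be the weight of the paths from $\ell$ which end on first
reaching $\ell-1$. All their gains equal $\rho$, so $Z'$ does not depend on
$\ell$. They describe disjoint events, so $Z'\one\leq\one$. A first step with
$N=j$ must be followed by $j$ successive descents by one level. Hence $Z'$ solves
the first equation in \eqref{eq:ZR}. If $Z_r$ is the weight of those paths which
have length at most $r$, the same decomposition gives $Z_0=0$ and
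$Z_{r+1}\leq\rho\sum_jP_jZ_r^j$. By induction, $Z_r$ is bounded by every
non-negative solution. Thus $Z$ exists and equals $Z'$.

First passages from $0$ to $-1$ use the same sequences as those from $1$ to $0$.
Their last gain is $\alpha$, so a sequence of length $r$ carries the factor
$\alpha\rho^{r-1}$ in place of $\rho^r$. Their total weight is therefore
$\alpha Y$. Consequently, first passages from $j\geq0$ to $-1$ have weight
\begin{equation}\label{eq:down}
\alpha Z^jY.
\end{equation}

\emph{Step 2: negative leads.} For finite $\ell\leq-1$ and $i\geq1$, let
$R_{(i)}$ be the weight of the paths from $\ell$ to $\ell-i$ which contain only
erasures and stay strictly below $\ell$ after the start. All their gains equal
$\alpha$, so $R_{(i)}$ does not depend on $\ell$. Put $R_{(0)}=I$. Different
values of $i$ correspond to disjoint sets of sequences, and hence
\begin{equation}\label{eq:Rsum}
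\sum_{i\geq0}R_{(i)}\leq\sum_{k\geq0}(\alpha Q)^k<\infty.
\end{equation}
Cutting a path at its last visit to $\ell-1$ gives $R_{(i)}=R_{(1)}R_{(i-1)}$, so
$R_{(i)}=R_{(1)}^i$. If a path counted in $R_{(1)}$ has $N=j$ at its last step,
then this step starts at $\ell-j$. Therefore
$R_{(1)}=\alpha\sum_jR_{(1)}^jQ_j$. Truncation by length, as in Step 1, shows
that $R_{(1)}$ is the minimal non-negative solution. Thus $R=R_{(1)}$, and
\eqref{eq:Rsum} gives $\spr(R)<1$.

\emph{Step 3: returns to $-1$.} Consider a path from $-1$ which ends at its first
return to $-1$. Its longest initial segment that stays below $-1$ after the start
contains only erasures, because a reception leads to a value of at least $-1$.
This segment may be empty. It ends at $-1-i$ for some $i\geq0$, and such segments
have weight $R^i$. The next step is of exactly one of three kinds.
\begin{itemize}
\item An erasure with $N=i+1$ lands at $-1$. Its weight is $\alpha Q_{i+1}$.
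\item An erasure with $N=i+j+2$ lands at $j\geq0$, with gain $\alpha$. By
\eqref{eq:down}, this step and the remaining descent have weight
$\alpha^2Q_{i+j+2}Z^jY$.
\item A reception with $N=j$ lands at $j-1$. For $j=0$ its weight is
$\alpha S_0$. For $j\geq1$, this step and the remaining descent have weight
$\rho S_j\,\alpha Z^{j-1}Y=\alpha S_jZ^j$, since $\rho Y=Z$.
\end{itemize}
Summing over $i$ and $j$ shows that first returns to $-1$ have weight $\Theta$.

\emph{Step 4: all paths.} A path from $-1$ which never returns to $-1$ consists
of an initial segment as in Step 3, possibly followed by one step to a
non-negative lead and by further steps between non-negative leads. The latter
have gain $\rho$. The weight of all such paths, multiplied by $\one$, is thus at
most the finite vector
$z\eq\big(1+\frac{\alpha}{1-\rho}\big)(I-R)^{-1}\one$. It is at least $\one$,
because of the empty path. Cutting at the visits to $-1$ gives
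\begin{equation*}
\sum_{r\geq0}\Theta^r\one\leq J_{-1}\leq\sum_{r\geq0}\Theta^rz.
\end{equation*}
Hence $J_{-1}$ is finite if and only if $\spr(\Theta)<1$. Finally,
\begin{equation*}
J_{-1}\leq J_{-\infty}\leq(I-\alpha Q)^{-1}J_{-1}.
\end{equation*}
The first inequality is the monotonicity used in Lemma~\ref{lem:rate}. For the
second, cut a path from $-\infty$ just before its first reception, or at its end
if there is none. The remainder has the same weight as it would have from $-1$.
This completes the proof.
\end{IEEEproof}

The test does not depend on $d$. It also determines the rate $\eta_*$. Indeed,
$\eta_*\geq\rho$, and dividing both gains by $\eta$ divides $M_k$ by $\eta^k$.
For $\eta>\rho$, it follows that $\eta_*<\eta$ exactly when \eqref{eq:test} holds
for the pair $(\alpha/\eta,\rho/\eta)$.

We now compare with \cite{source}. Let $\lambda(k)$ be the effective buffer
length of Algorithm A$_1$ when the sensor always transmits. Thus
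$\lambda(-1)=0$, $\lambda(k)=N(k)$ if $\gamma(k)N(k)\geq1$, and
$\lambda(k)=\max\{\lambda(k-1)-1,0\}$ otherwise. The quantity in
\cite[Thm.~3]{source}, as evaluated in \cite[Lemma~2]{source}, is
$\Omega=\alpha\E\{\rho^{\Delta-1}\}$, where $\Delta$ is the return time of this
chain to zero.

\begin{cor}[I.i.d.\ resources]\label{cor:iid}
Let $G(z)\eq\sum_jp_jz^j$ and $y\eq\alpha(1-q)$.
\begin{itemize}
\item[(a)] In Model I, \eqref{eq:test} is equivalent to
\begin{equation}\label{eq:modelI}
y+\alpha q\,G(\rho/\alpha)<1.
\end{equation}
\item[(b)] In Model II, \eqref{eq:test} is equivalent to $y<1$ together with
\begin{equation}\label{eq:modelII}
\Theta=y\sum_{i\geq0}p_{i+1}h^i+\alpha G(\zeta)
\Big(\frac{q}{1-h}+y\sum_{i,j\geq0}p_{i+j+2}\,h^i\zeta^j\Big)<1,
\end{equation}
where $\zeta,h\in[0,1)$ are the unique solutions of $\zeta=\rho G(\zeta)$ and
$h=yG(h)$.
\item[(c)] In both models, $\Omega<1$ implies \eqref{eq:test}.
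\end{itemize}
\end{cor}
\begin{IEEEproof}
For a probability generating function $F$ and $c\in[0,1)$, the convex function
$cF(z)-z$ is non-negative at $0$ and negative at $1$. It therefore has a single
zero in $[0,1]$, and on $[0,1]$ it is negative exactly to the right of that zero.
Part (b) now follows by substitution into \eqref{eq:ZR} and \eqref{eq:Theta}.

For (a), put $F\eq1-q+qG$. Then $R=y$, $Z=\rho F(Z)$ and
$\Theta=\alpha qG(Z)/(1-y)$, so \eqref{eq:test} is equivalent to $\alpha F(Z)<1$.
If $\rho=0$, this is \eqref{eq:modelI}. If $\rho>0$, it says that
$Z<\rho/\alpha$. By the preceding paragraph this is equivalent to
$\rho F(\rho/\alpha)<\rho/\alpha$, which is \eqref{eq:modelI}.

For (c), we show by induction that $\lambda(k)\geq1$ implies both
\eqref{eq:planned} and $\ell(k+1)\geq\lambda(k)-1$. If $\gamma(k)N(k)\geq1$, both
follow from $\ell^+(k)\geq0$. Otherwise $\lambda(k-1)=\lambda(k)+1$, so
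$\ell(k)\geq\lambda(k)\geq1$, and both follow again. Thus $g(k)=\rho$ whenever
$\lambda(k)\geq1$, while $g(k)\leq\alpha$ always. Cut the paths of $\lambda$ at
its zeros. With these upper bounds on the gains, a complete cycle has weight
$\Omega$, and the final incomplete cycle has weight at most $1/(1-\rho)$. Hence
$\sum_kM_k\leq\sum_r\Omega^r/(1-\rho)<\infty$. Now apply Lemma~\ref{lem:rate} and
Theorem~\ref{thm:test}.
\end{IEEEproof}

\section{Stability with Arbitrary Black-Box Algorithms}
\label{sec:conv}
A lower bound requires a precise class of competitors. A \emph{black-box
algorithm} may know $\alpha$, $\rho$, $V$, $|x(0)|$ and the entire realization of
$(\sigma,\gamma,N)$ in advance. It may use an independent random seed, unlimited
memory and arbitrary measurable calculations. All its other information comes
from the following sources.
\begin{itemize}
\item At the start of period $k$ it learns whether the sensor transmitted. If so,
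and if $\gamma(k)=1$, it receives $x(0),\dots,x(k)$.
\item In each of the $N(k)$ iterations it chooses $\chi\in\R^n$ and $u\in\U$, and
obtains $\kappa(\chi)$, $f(\chi,\kappa(\chi))$ and $f(\chi,u)$.
\end{itemize}
The input $u(k)$ is chosen after the first iteration of period $k$, or without
one if $N(k)=0$. The sensor may decide when to transmit by any causal
\emph{transmission rule}, which may depend on the plant and may use silence to
signal information. Algorithms A$_1$ and A$_c$ are black-box algorithms.

The next result shows that every such algorithm can be held to the gains $g(k)$.
The proof hides a random chain which can only be uncovered one link at a time, a
familiar device in the oracle complexity of optimization; see, e.g.,
\cite{woosre16}. Here, received measurements provide shortcuts along the chain.

\begin{thm}[Lower bound]\label{thm:conv}
Let $\alpha,\rho$ be as in Assumption~\ref{ass:plant}, let
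Assumption~\ref{ass:res} hold, and fix a black-box algorithm for $n=2$ and
$\U=\R$.
\begin{itemize}
\item[(a)] There are a disturbance-free plant and a control law which satisfy
Assumption~\ref{ass:plant} with $V(x)=|x|$, and a unit vector $e_0$, with the
following property. For every transmission rule, every initial mode and every
$x(0)=ve_0$ with $v\in\N$, almost surely
\begin{equation}\label{eq:lower}
|x(k)|\geq\Pi(0,k)\,|x(0)|
\end{equation}
for all $k\in\N_0$.
\item[(b)] Let $K\in\N$ and $\delta>0$. The map $f$ can be taken continuous, and
globally Lipschitz in $x$ uniformly in $u$, if \eqref{eq:lower} is required only
for $k\leq K$, for infinitely many $v\in\N$, and with probability at least
$1-\delta$.
\end{itemize}
\end{thm}
\begin{IEEEproof}
\emph{Step 1: a random plant.} For (a), put $K=\infty$ and $\epsilon=0$, and let
$\psi$ be the indicator function of $\{0\}$. For (b), take
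$0<\epsilon<4^{-K-1}$ and $\psi(z)\eq\max\{0,1-|z|/\epsilon\}$. Let $\theta_j$,
$j\in\N_0$, be uniformly distributed on $[4^{-j},2\cdot4^{-j}]$, independently of
each other, of the resources and of the seed. Write
$e(\phi)\eq(\cos\phi,\sin\phi)^T$. For $x=re(\phi)$, with $r>0$ and
$\phi\in(-\pi,\pi]$, define
\begin{equation}\label{eq:hard}
\begin{split}
\kappa(x)&\eq\sum_{0\leq j<K}\theta_{j+1}\,1_{\{\psi(\phi-\theta_j)>0\}},\\
f(x,u)&\eq r\sum_{0\leq j<K}\psi(\phi-\theta_j)
\big[\alpha-(\alpha-\rho)\psi(u-\theta_{j+1})\big]e(\theta_{j+1}).
\end{split}
\end{equation}
Both maps vanish at $x=0$. At most one index $j$ contributes at any $x$. Hence
$|f(x,u)|\leq\alpha|x|$ and $|f(x,\kappa(x))|\leq\rho|x|$, so
Assumption~\ref{ass:plant} holds for every $d$. In case (b), the sum is finite
and each map $x\mapsto r\psi(\phi-\theta_j)$ is globally Lipschitz, which gives
the stated regularity.

Take $e_0\eq e(\theta_0)$. Whatever the inputs, $x(k)=v_ke(\theta_k)$ for
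$k\leq K$, where $v_0=v$ and
\begin{equation}\label{eq:radius}
v_{k+1}=\big[\alpha-(\alpha-\rho)\psi(u(k)-\theta_{k+1})\big]v_k.
\end{equation}
The factor in brackets is at least $\rho$. It equals $\alpha$ unless
$|u(k)-\theta_{k+1}|\leq\epsilon$.

\emph{Step 2: censored runs.} Introduce a counter $\mu$ with initial value
$-\infty$. At the start of period $k$, replace it by $\max\{\mu,k\}$ if
$\gamma(k)=1$. Increase it by one after each of the $N(k)$ iterations. The
counter depends only on the resources. By \eqref{eq:lead}, its value at the
deadline of period $k$ is $k+\ell^+(k)+\min\{N(k),1\}$. Thus $\mu\leq k$ at this
deadline whenever \eqref{eq:planned} fails.

For a fixed binary sequence $\tau$, define a \emph{censored run} over the periods
$k<K$ by making two changes to the closed loop. First, the sensor transmits at
time $k$ exactly when $\tau(k)=1$. Second, an iteration which starts at counter
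value $\mu$ is answered using only the terms $j\leq\mu$ of \eqref{eq:hard}. The
physical plant is unchanged.

Fix $\tau$, $v$, the resources and the seed. At every stage of the censored run,
the information of the algorithm is a function of $(\theta_j)_{j\leq\mu}$. This
follows by induction over the stages. An iteration which starts at counter value
$\mu$ involves angles up to $\theta_{\mu+1}$, and it raises the counter to
$\mu+1$. By \eqref{eq:radius}, a packet received at time $k$ is a function of
earlier inputs and of $\theta_0,\dots,\theta_k$, and the counter is then at least
$k$.

Call each of the following events a \emph{hit}:
\begin{itemize}
\item an iteration which starts at counter value $\mu$ uses a point $\chi\neq0$
whose angle is at distance at most $\epsilon$ from $\theta_j$, for some
$\mu<j<K$;
\item at the deadline of a period $k<K$ we have $\mu\leq k$ and
$|u(k)-\theta_j|\leq\epsilon$, where $j=k+1$.
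\end{itemize}
In both cases $j>\mu$, so $\theta_j$ is independent of the choice made by the
algorithm. For a given stage and index $j$, a hit therefore has probability at
most $2\epsilon4^j$.

\emph{Step 3: the actual run.} Suppose that no censored run, for any $\tau$,
contains a hit. Given a transmission rule, let $\tau$ be the sequence of
decisions which the sensor actually makes. The actual run coincides with the
censored run for this $\tau$. Indeed, as long as they agree, the algorithm makes
the same choices in both. The omitted terms of \eqref{eq:hard} vanish at the
chosen point $\chi$, since there is no hit, and so the answers also agree. If
\eqref{eq:planned} fails at time $k$, then the absence of hits and
\eqref{eq:radius} give $v_{k+1}=\alpha v_k$. Otherwise $v_{k+1}\geq\rho v_k$.
This proves \eqref{eq:lower} for $k\leq K$.

\emph{Step 4: fixing the plant.} Up to period $k$, a censored run depends on
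$\tau$ only through $\tau(0),\dots,\tau(k)$. In case (a), the event that some hit
occurs, for some $\tau$ and some $v\in\N$, is thus a countable union of null
events. This holds for each of the finitely many initial modes. By Fubini's
theorem, almost every realization of $\theta=(\theta_j)$ gives a plant with the
required property.

In case (b), let $\pi_v(\theta)$ be the conditional probability, given $\theta$,
that some censored run contains a hit, summed over the initial modes. A finite
union bound gives $\E\{\pi_v\}\leq c\epsilon$, where $c$ depends only on $K$,
$\Lambda$ and the number of modes. Choose $\epsilon<\delta/c$. By Fatou's lemma,
$\E\{\liminf_{v\to\infty}\pi_v\}<\delta$. Hence some $\theta$ satisfies
$\pi_v(\theta)<\delta$ for infinitely many $v$.
\end{IEEEproof}

Say that an algorithm \emph{stabilizes} a plant \emph{with rate} $\eta\in(0,1)$
if there are finite constants $C$ and $B$ such that
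\begin{equation}\label{eq:def}
\E\{V(x(k))\}\leq C\eta^kV(x(0))+B
\end{equation}
for all $k$ and all deterministic $x(0)$ and $\sigma(0)$. Unless stated
otherwise, $C$, $B$ and $\eta$ may depend on the plant.

\begin{cor}[Exact worst-case condition]\label{cor:iff}
Fix $\alpha$, $\rho$, $d$ and resources which satisfy Assumption~\ref{ass:res}.
The following are equivalent.
\begin{itemize}
\item[(i)] The test \eqref{eq:test} holds.
\item[(ii)] Algorithm A$_c$ stabilizes every plant which satisfies
Assumptions~\ref{ass:plant} and~\ref{ass:dist}, with a finite $H$ that depends on
the plant only through $\alpha$, $\rho$ and $s$.
\item[(iii)] Some black-box algorithm, with some transmission rule, stabilizes
every disturbance-free plant with $n=2$ and $\U=\R$ which satisfies
Assumption~\ref{ass:plant} with $V(x)=|x|$.
\end{itemize}
When they hold, $\eta_*$ is the infimum of the rates which a black-box algorithm
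can guarantee for all these plants. The conclusions remain true if (iii) is
restricted to the Lipschitz plants described in Theorem~\ref{thm:conv}(b),
provided that $C$ and $\eta$ are required to be common to them.
\end{cor}
\begin{IEEEproof}
By Theorems~\ref{thm:stab} and~\ref{thm:test}, (i) implies (ii) and both versions
of (iii), with any rate $\eta\in(\eta_*,1)$. Clearly (ii) implies (iii).

Assume (iii), and apply \eqref{eq:def} to the plant of
Theorem~\ref{thm:conv}(a). For given $k$, choose the initial mode which attains
$M_k$. Then $M_kv\leq C\eta^kv+B$ for all $v\in\N$. Letting $v\to\infty$ and using
Lemma~\ref{lem:rate} gives $\eta_*^k\leq M_k\leq C\eta^k$ for all $k$. Hence
$\eta_*\leq\eta<1$, and Theorem~\ref{thm:test} gives (i).

For the Lipschitz version, use Theorem~\ref{thm:conv}(b). Since
$\Pi(0,K)\leq\alpha^K$, the same argument gives $M_K-\delta\alpha^K\leq C\eta^K$.
Let $\delta\to0$ and conclude as before.
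\end{IEEEproof}

For $d=0$ and $w\equiv0$, the bounds \eqref{eq:ideal} and \eqref{eq:lower} match
at every time step. Thus $M_k$ is the smallest worst-case value of
$\E\{V(x(k))\}/V(x(0))$ over black-box algorithms, and A$_c$ with $H=\infty$
attains it for all $k$ at once. These are statements about the plant class. A
particular plant may be stabilizable even though \eqref{eq:test} fails.

\section{Numerical Examples}
\label{sec:num}
Take the parameters of the first example in \cite{source}, namely $\Lambda=4$,
$p_0=\dots=p_4=0.2$ and $q=0.75$. Table~\ref{tab:limits} lists the supremum of
the values of $\alpha$ which each condition admits.

\begin{table}[ht]
\centering
\caption{Limits on the open-loop growth $\alpha$, to two decimals.}
\label{tab:limits}
\begin{tabular}{l|cccc}
& $\rho=0$ & $\rho=0.5$ & $\rho=0.9$ & $\rho=0.99$\\\hline
Algorithm A$_1$, condition $\Omega<1$ of \cite{source,danlin19}
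& 2.50 & 2.18 & 1.42 & 1.05\\
Algorithm A$_c$, Model I, condition \eqref{eq:modelI}
& 2.50 & 2.26 & 1.89 & 1.72\\
Algorithm A$_c$, Model II, condition \eqref{eq:modelII}
& 3.37 & 3.12 & 2.83 & 2.74\\\hline
Algorithm A$_c$ with a perfect channel ($q=1$)
& 5.00 & 4.44 & 3.83 & 3.65
\end{tabular}
\end{table}

The improvement over $\Omega<1$ is largest for slowly contracting control laws.
The table also shows that the two resources cannot be assessed separately. The
channel condition in \eqref{eq:test} alone allows $\alpha<4$, and the processor
alone allows the values in the last row. The exact limits for Model II lie below
both, because iterations spent on catching up produce no inputs.

The second example in \cite{source} has the same processor, $q=0.4$, and
\begin{equation*}
f(x,u,w)=\begin{bmatrix}x_2\\-\operatorname{sat}(x_1+x_2)\end{bmatrix}+u+w,
\end{equation*}
with saturation at $\pm10$ and i.i.d.\ Gaussian $w$. The control law given there
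has $\rho=0.99$ for $V(x)=2|x|$. The smallest valid open-loop bound for this $V$
is $\alpha=(1+\sqrt5)/2$. Consequently $\Omega\geq\alpha(1-q+qp_0)>1.1$, and the
condition of \cite{source} fails even without the disturbance. In Model II we
find $y\approx0.971$, $h\approx0.263$, $\zeta\approx0.271$ and
$\Theta\approx0.65$. Assumption~\ref{ass:dist} holds with $s=1$, so
Theorem~\ref{thm:stab} guarantees stability of the disturbed loop under Algorithm
A$_c$, for all large $H$ and every $d$.

\section{Conclusions}
For event-triggered control over an erasure channel with a randomly available
processor, we determined when a black-box algorithm can stabilize all plants with
given open-loop and closed-loop Lyapunov bounds. With Markov-modulated resources,
the answer is the test \eqref{eq:test}. It is attained by an algorithm with a
finite buffer, which also tolerates disturbances under Lipschitz conditions. The
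constant $B$ obtained in Theorem~\ref{thm:stab} can grow exponentially with the
frame length, and we have not optimized it. The smallest sufficient buffer, the
ergodicity of the closed loop, and exact limits with several control laws or a
lossy actuation link are not addressed here.

\begin{thebibliography}{10}

\bibitem{sinsch04}
B.~Sinopoli, L.~Schenato, M.~Franceschetti, K.~Poolla, M.~I. Jordan, and S.~S.
Sastry, ``Kalman filtering with intermittent observations,'' \emph{IEEE Trans.
Automat. Contr.}, vol.~49, no.~9, 2004.

\bibitem{schsin07}
L.~Schenato, B.~Sinopoli, M.~Franceschetti, K.~Poolla, and S.~S. Sastry,
``Foundations of control and estimation over lossy networks,'' \emph{Proc.
IEEE}, vol.~95, pp.~163--187, 2007.

\bibitem{quenes12}
D.~E. Quevedo and D.~Ne\v{s}i\'c, ``Robust stability of packetized predictive
control of nonlinear systems with disturbances and Markovian packet losses,''
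\emph{Automatica}, vol.~48, pp.~1803--1811, 2012.

\bibitem{grupan09}
L.~Gr\"une, J.~Pannek, and K.~Worthmann, ``A prediction based control scheme for
networked systems with delays and packet dropouts,'' in \emph{Proc. IEEE Conf.
Decis. Contr.}, 2009.

\bibitem{quegup13}
D.~E. Quevedo and V.~Gupta, ``Sequence-based anytime control,'' \emph{IEEE
Trans. Automat. Contr.}, vol.~58, pp.~377--390, 2013.

\bibitem{quema15}
D.~E. Quevedo, W.-J. Ma, and V.~Gupta, ``Anytime control using input sequences
with Markovian processor availability,'' arXiv:1405.0751, 2014.

\bibitem{source}
D.~E. Quevedo, V.~Gupta, W.-J. Ma, and S.~Y\"uksel, ``Stochastic stability of
event-triggered anytime control,'' arXiv:1312.2390, 2013.

\bibitem{danlin19}
T.~V. Dang, K.~V. Ling, and D.~E. Quevedo, ``Stability analysis of
event-triggered anytime control with multiple control laws,''
arXiv:1804.07876, 2018.

\bibitem{liuque20}
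W.~Liu, D.~E. Quevedo, Y.~Li, and B.~Vucetic, ``Anytime control under practical
communication model,'' arXiv:2012.00962, 2020.

\bibitem{neuts81}
M.~F. Neuts, \emph{Matrix-Geometric Solutions in Stochastic Models}. Johns
Hopkins University Press, 1981.

\bibitem{neuts89}
M.~F. Neuts, \emph{Structured Stochastic Matrices of M/G/1 Type and Their
Applications}. Marcel Dekker, 1989.

\bibitem{woosre16}
B.~Woodworth and N.~Srebro, ``Tight complexity bounds for optimizing composite
objectives,'' in \emph{Advances in Neural Information Processing Systems}, 2016.

\end{thebibliography}
\end{document}
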